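# Minimum-Effort Safe Adaptation of Linearly Parameterized Systems in Polynomial Time Using a Safety Margin and Rate Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that adapts to unknown dynamics should stay safe without spending more control effort than its uncertainty requires. The Robust Safe Set Algorithm of Noren, Zhao and Liu poses this as a worst-case optimization, which we show is NP-hard under its own hypotheses. We propose a sampled-data controller that stays safe and never exceeds the optimal effort of that problem, without solving it. The guarantee assumes that a bounded robust safe control exists and that Lipschitz-type bounds hold. It uses a margin proportional to the sampling period and one suitably timed measurement of the state derivative per period. Input limits, correlated uncertainty and arbitrarily fast parameter variation are allowed. For linearly parameterized implicit models with polytopic bounds, including rigid manipulators, each step costs two convex quadratic programs. Under standard complexity assumptions, deterministic polynomial-time controllers can dispense with neither the margin nor measurements beyond state samples, and the leading constant of our margin is optimal in the worst case.

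## 1. INTRODUCTION

An adaptive robot has to act before it knows its own dynamics. A manipulator that lifts an unknown payload, for example, is unsure both of its drift and of the acceleration that a torque will produce. A safety supervisor should keep the state in a safe set throughout adaptation. It should also intervene with little effort and finish its computation within a control cycle.

Energy function based methods enforce safety by making a scalar safety index decrease near the boundary of the safe set (Liu and Tomizuka, 2014; Ames et al., 2019). Noren, Zhao and Liu (2021) extended this approach to multiplicative uncertainty with the Robust Safe Set Algorithm (RSSA). Their Theorem 1 asserts forward invariance with minimum effort when all possible control directions make uniformly acute angles with one another. It is stated for continuous feedback, unlimited inputs and a known drift. The algorithm solves a minimax problem over the uncertainty set, which the authors do by discretization.

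Later work computes the minimum when the uncertainty has a convenient description. Wei et al. (2022) allow input limits and drop the angle condition, given a polytope or ellipsoid that contains the input matrix. For an arm they build these sets from samples, and they leave correlated uncertainty and high dimensions open. Cohen et al. (2022) obtain an exact quadratic program when the vector fields are affine in the parameters. Tan et al. (2026) treat state uncertainty through tractable convex enclosures. However, the vector fields of a manipulator involve the *inverse* of an uncertain mass matrix. They are not affine in the parameters, and enclosing them can cost effort. Learning methods (Ho et al., 2021; Capone et al., 2025) handle larger uncertainty by learning a fixed model, but they do not bound the effort at each step by the robust minimum.

This paper proposes the Witness Safe Set Algorithm (WSSA). A parameter value can endanger the system only by acting on it. Once it acts, a least-squares fit recovers a parameter value with the same effect, which we call a witness. Each witness gives a linear inequality that every robust safe control satisfies, and two stored inequalities turn out to be enough. The results are as follows.

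- **Safety and effort (Theorem 1).** Suppose that a robust safe control of effort at most $R$ exists, that Lipschitz-type bounds hold, and that a witness is available in each period. With a short enough sampling period $\tau$ and a margin of order $\tau$, WSSA is safe and its effort never exceeds the exact robust minimum. For linearly parameterized models with polytopic bounds, it runs in polynomial time.
- **Necessity (Theorem 2).** Unless P = NP, no deterministic polynomial-time controller achieves this with zero margin. Unless NP = RP, none achieves it from state samples alone when the parameters can switch between samples, even with polynomially more margin and effort. Both statements hold under the angle condition.
- **Sharpness (Theorem 3).** Let $B$ bound the control gain of the safety index and let $\eta$ be its required rate of decrease. With exact measurements, the leading term of our margin approaches $\tau B^2R^2/(4\eta)$. Unless NP $\subseteq$ P/poly, no deterministic polynomial-time controller improves the constant $1/4$ uniformly in the dimension.

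Several ingredients are known. Cutting planes for robust optimization appear in Mutapcic and Boyd (2009) and Wei et al. (2022), where each cut comes from a worst-case computation. Our memory is the aggregate cut of Kiwiel (1983), and inequality (C.1) is the usual null-step estimate for bundle methods (Du and Ruszczyński, 2017). Correcting a controller through inequalities that the plant violates goes back to Yakubovich (1966). Kolev et al. (2023) study online optimization with a violation oracle. Hardness of robustness analysis is also classical (Poljak and Rohn, 1993). What is new here is the closed-loop guarantee without any worst-case computation, together with the matching lower bounds.

## 2. PROBLEM DESCRIPTION

Consider the system

$$\dot x=f(x,\xi(t))+g(x,\xi(t))\,u,\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$

where $U\subseteq\mathbb R^m$ is closed and convex. The maps $f$ and $g$ are continuous and locally Lipschitz in $x$, and solutions are assumed to exist for all $t\ge0$. The unknown parameter $\xi(t)\in\mathbb R^p$ may be any bounded measurable signal. An adaptive controller, ADAPT, supplies a reference control $u^r(t)\in U$ and a compact uncertainty set $\Xi(t)$. The input is held at a value $u_k$ on each period $[t_k,t_{k+1})$, where $t_k=k\tau$. The goal is to keep the state in a safe set $\mathcal X_S$.

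The system is *linearly parameterized* if it can be written as

$$E(x,\xi)\,\dot x=F(x,\xi)+G(x,\xi)\,u, \tag{2}$$

with $E$ invertible and $E,F,G$ affine in $\xi$. Then $f=E^{-1}F$ and $g=E^{-1}G$ are correlated rational functions of $\xi$. This structure is used only to compute witnesses.

## 3. REVIEW OF ROBUST SAFE CONTROL

Let $\phi$ be a continuously differentiable safety index and fix $\eta>0$. We use the following part of the applicability conditions of Noren et al. (2021).

**Definition 1 (Valid safety index).** The index $\phi$ is valid if every path that starts in $\mathcal X_S\cap\{\phi\le0\}$, and satisfies $\dot\phi\le-\eta$ whenever $\phi\ge0$, remains in $\mathcal X_S$.

Their composite index is $\phi_R(t)=\phi(x(t))+\phi_\alpha(t)$, with a smooth term $\phi_\alpha\ge0$. Along a trajectory, define

$$\psi(t,\xi,u)=L_f\phi(x(t),\xi)+L_g\phi(x(t),\xi)\,u+\dot\phi_\alpha(t)+\eta, \tag{3}$$

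where $L_f\phi$ and $L_g\phi$ are Lie derivatives. Then $\dot\phi_R=\psi(t,\xi(t),u)-\eta$. The worst-case violation, the robust set of safe control and the minimum effort are

$$
\begin{aligned}
W(t,u)&=\max\Big\{0,\ \max_{\xi\in\Xi(t)}\psi(t,\xi,u)\Big\},\\
\bar{\mathcal U}_S(t)&=\{u\in U: W(t,u)=0\},\\
\rho(t)&=\min_{u\in\bar{\mathcal U}_S(t)}\|u-r(t)\|.
\end{aligned}\tag{4}
$$

We set $\rho=\infty$ if $\bar{\mathcal U}_S$ is empty. The choice $r=0$ gives the effort considered by RSSA, and $r=u^r$ gives the deviation from the reference. The same $\xi$ enters both Lie derivatives, so $\rho$ accounts exactly for the correlation between $f$ and $g$.

RSSA applies $u^r$ when $\phi_R\le0$ and an element of $\bar{\mathcal U}_S$ otherwise. It takes $U=\mathbb R^m$ and requires constants $\alpha,\beta>0$ such that, for all admissible $\xi$ and $\xi'$,

$$L_g\phi(x,\xi)\cdot L_g\phi(x,\xi')\ge\alpha\|L_g\phi(x,\xi)\|\,\|L_g\phi(x,\xi')\|,\qquad \|L_g\phi(x,\xi)\|\ge\beta. \tag{5}$$

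For $r=0$, this gives $\rho(t)\le W(t,0)/(\alpha\beta)$.

Our benchmark is $\rho$ itself, which can be smaller than the effort of RSSA. The formula in Lemma 3 of Noren et al. searches only along the vectors $L_g\phi$, and it can miss the minimum when they form a nonconvex set. For example, let the vectors be $(1,\pm s)$ with $0<s<1$, and require $L_g\phi\,u\le-1$. The formula has norm $\sqrt{1+s^2}/(1-s^2)$, whereas $\rho=1$.

**Assumption 1 (Regularity).** There are constants $B,V,L,L_r\ge0$ such that, along the closed-loop trajectory, for all $t'\le t$, $u\in U$ and $\xi\in\Xi(t)$,

$$
\begin{gathered}
\|L_g\phi(x(t),\xi)\|\le B,\qquad \dot\phi_R(t)\le V\ \text{ almost everywhere},\\
W(t,u)\ge W(t',u)-L(t-t'),\qquad \|r(t)-r(t')\|\le L_r(t-t').
\end{gathered}\tag{6}
$$

Such constants exist when the operating region, $U$ and the sets $\Xi(t)$ are uniformly bounded, the maps $\nabla\phi,f,g,\dot\phi_\alpha,r$ are bounded and Lipschitz there, and $\Xi(t)$ is Lipschitz in the Hausdorff distance. They then depend neither on $\tau$ nor on how fast $\xi(t)$ varies. If the inputs are unlimited, one can take for $U$ a box containing the reference and the minimizers in (4), which leaves $\rho$ unchanged.

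## 4. WITNESS SAFE SET ALGORITHM

We first explain how to extract a witness from a measurement. We then give the algorithm and its guarantee, followed by the limits that apply to polynomial-time controllers.

### 4.1 Witness Design

**Definition 2 (Witness).** Let $\nu\ge0$. A $\nu$-witness for period $k$ is a time $\hat t_k\in[t_k,t_{k+1})$ and a parameter $\hat\xi_k\in\Xi(\hat t_k)$ such that

$$\frac{\phi_R(t_{k+1})-\phi_R(t_k)}{\tau}\le\psi(\hat t_k,\hat\xi_k,u_k)-\eta+\nu. \tag{7}$$

Its *cut* is the affine function $a_k(u)=\psi(\hat t_k,\hat\xi_k,u)$.

A witness only has to account for the observed change of the index. It may be far from both the true parameter and the worst one, so no excitation condition is needed.

Below, $\dot x$ and $\dot\phi_R$ at a given time are evaluated from the right-hand side of (1). A *rate record* for period $k$ consists of a time $\hat t_k$ in the period, the state $x(\hat t_k)$ and a vector $y_k$ such that

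$$\dot\phi_R(\hat t_k)\ge\frac{\phi_R(t_{k+1})-\phi_R(t_k)}{\tau}-\varepsilon_1,\qquad \|y_k-\dot x(\hat t_k)\|\le\varepsilon_2 .$$

A suitable time always exists, because a function cannot lie everywhere below its mean. A peak detector on $\dot\phi_R$ is one way to find it.

If $\dot x$ and $\dot\phi_R$ are Lipschitz within each period, with a uniform constant, no extra sensor is needed. One takes $\hat t_k=t_k$ and the difference quotient of the state samples, which gives $\varepsilon_1,\varepsilon_2=O(\tau)$. This covers constant parameters under the sufficient conditions stated after Assumption 1.

**Lemma 1 (Witness by least squares).** *Let the system have the form (2), with $\xi(t)\in\Xi(t)$. Given a rate record, put $x=x(\hat t_k)$ and choose*

$$\hat\xi_k\in\arg\min_{\xi\in\Xi(\hat t_k)}\|E(x,\xi)y_k-F(x,\xi)-G(x,\xi)u_k\|^2. \tag{8}$$

*If $\|E(x,\xi)^{-1}\|\,\|E(x,\xi')\|\le\chi$ for all $\xi,\xi'\in\Xi(\hat t_k)$, then $(\hat t_k,\hat\xi_k)$ is a $\nu$-witness with $\nu=\varepsilon_1+(1+\chi)\|\nabla\phi(x)\|\,\varepsilon_2$.*

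The proof is in Appendix A. When $\Xi$ is a polytope, (8) is a convex quadratic program.

### 4.2 Witness Safe Set Algorithm

Call step $k$ *active* if $\phi_R(t_k)>0$, and write $r_k=r(t_k)$. An active step uses two affine functions, $\bar\ell_k$ and $\bar a_k$. Both are zero if $k=0$ or step $k-1$ was inactive. Otherwise they are lowered copies of a stored function $\ell_{k-1}$ and of the latest cut:

$$\ell_{k-1}-\sigma\le\bar\ell_k\le\ell_{k-1}-L\tau,\qquad a_{k-1}-\sigma\le\bar a_k\le a_{k-1}-L\tau\qquad\text{on }U. \tag{9}$$

Here $\sigma\ge L\tau$. In exact arithmetic one simply subtracts $L\tau$, and a larger $\sigma$ leaves room for rounding.

With a weight $\Lambda>0$, the control is computed from

$$P_k=\min_{u\in U,\ e\ge0}\ \tfrac12\|u-r_k\|^2+\Lambda e\qquad\text{s.t.}\quad \bar\ell_k(u)\le e,\quad \bar a_k(u)\le e. \tag{10}$$

Let $(u_k,e_k)$ be the minimizer and let $\lambda_1,\lambda_2$ be multipliers of the last two constraints. The function stored for the next step is

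$$\ell_k=(\lambda_1\bar\ell_k+\lambda_2\bar a_k)/\Lambda. \tag{11}$$

**Lemma 2 (Minimum effort).** *Under Assumption 1, every active step satisfies $0\le P_k\le\rho(t_k)^2/2$. In particular, $\|u_k-r_k\|\le\rho(t_k)$.*

The proof is in Appendix B. The control $u_k$ need not lie in $\bar{\mathcal U}_S$, so the index may rise during a period. The next lemma shows that $P_k$ then rises too, and Lemma 2 caps $P_k$. Given an effort bound $R>0$ and a constant $\gamma>0$, set

$$
\begin{aligned}
D&=\Lambda\sigma+RL_r\tau+\tfrac12L_r^2\tau^2,\\
\mu&=\eta-\nu-\gamma-\sigma-\frac{R^2}{2\Lambda}-\frac{B^2D}{2\gamma},\\
\delta&=\tau\Big(2V+\frac{B^2R^2}{4\gamma}\Big).
\end{aligned}\tag{12}
$$

**Lemma 3 (Dissipation).** *Let Assumption 1 hold. Suppose that steps $k$ and $k+1$ are active, that $\rho\le R$ at both, and that $a_k$ is the cut of a $\nu$-witness. Then the augmented index*

$$\Phi_k=\phi_R(t_k)+\frac{\tau B^2}{2\gamma}\Big(\frac{R^2}{2}-P_k\Big) \tag{13}$$

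*satisfies $\Phi_{k+1}\le\Phi_k-\mu\tau$.*

The proof is in Appendix C.

**Algorithm 1 (WSSA, step $k$).**

1. Obtain $u^r(t_k)$ and the uncertainty sets from ADAPT.
2. If $\phi_R(t_k)\le0$, return $u_k=u^r(t_k)$.
3. If $k=0$ or step $k-1$ was inactive, set $\bar\ell_k=\bar a_k=0$. Otherwise find a witness for period $k-1$, for instance by (8), and form $\bar\ell_k$ and $\bar a_k$ by (9).
4. Solve (10), store (11), and return $u_k$.

The main result follows.

**Theorem 1 (Safety guarantee of Algorithm 1).** *Consider system (1) under Algorithm 1 with $\nu$-witnesses. Let Assumption 1 hold and let $\mu>0$ in (12). Suppose that 1) $\xi(t)\in\Xi(t)$ for all $t$, 2) $\rho(t)\le R$ whenever $\phi_R(t)>0$, 3) $\phi$ satisfies Definition 1, and 4) $\phi_\alpha(t)>\delta$ for all $t$. Then the following hold.*

*(a) Safety. For every $k$ and every $t\in[t_k,t_{k+1}]$,*

$$\phi_R(t)\le\delta+\max\{0,\ \phi_R(0)-\mu t_k\}. \tag{14}$$

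*If $x(0)\in\mathcal X_S$ and $\phi_R(0)\le0$, then $x(t)\in\mathcal X_S$ for all $t\ge0$. If $\phi_R(0)>0$, then $\phi(x(t))<0$ for all $t\ge\tau+\phi_R(0)/\mu$.*

*(b) Effort. At each step, either $u_k=u^r(t_k)$ because $\phi_R(t_k)\le0$, or $\|u_k-r_k\|\le\rho(t_k)$.*

*(c) Computation. Suppose that the system has the form (2), $U$ and $\Xi(t)$ are polytopes, witnesses are found by (8), and $\sigma>L\tau$. Then a step solves at most two convex quadratic programs and stores one affine function. On rational data it takes time polynomial in the length of those data, independently of $k$.*

The proof is in Appendix D.

Condition 2) replaces the angle condition (5) by the mere existence of a bounded robust safe control. By (b), WSSA spends no more at an active step than any supervisor that selects from $\bar{\mathcal U}_S$ would spend at the same state. This includes RSSA and the methods based on outer bounds for $f$ and $g$.

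The requirement $\mu>0$ can be met explicitly. Enlarge $R$ if necessary so that $BR\ge\eta$, suppose $\nu\le\eta/16$, and choose

$$\gamma=\frac\eta2,\qquad\Lambda=\frac{8R^2}{\eta},\qquad\sigma=2L\tau,\qquad \tau\le\min\Big\{\frac{\eta^3}{512\,B^2R^2L},\ \frac{\eta^2}{64\,B^2RL_r}\Big\}. \tag{15}$$

Then $\sigma\le\eta/16$, $L_r\tau\le R$ and $D\le\eta^2/(16B^2)$, so $\mu\ge\eta/4$. The dimensions $n,m,p$ do not appear in these bounds.

Any fixed $\gamma<\eta-\nu$ is also admissible for small $\tau$, by taking $\Lambda=\tau^{-1/2}$ and $\sigma=2L\tau$. With exact records, the margin is therefore

$$\delta=\tau\Big(2V+(1+o(1))\frac{B^2R^2}{4\eta}\Big)\qquad(\tau\to0). \tag{16}$$

If $L=L_r=0$, the same limit is approached at any fixed $\tau$ by taking $\Lambda$ large and then $\sigma$ small.

### 4.3 Limits of Polynomial-Time Safe Control

Theorem 1 uses a margin and a rate record, neither of which RSSA uses. We now show that efficient computation forces both.

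In this subsection, $r=0$, while $\phi_\alpha$ and $\Xi$ are constant. The size $S$ of an instance is the length of its description, with all numerators and denominators written in unary. A *polynomial-time controller* is a deterministic algorithm that is given the instance and outputs a rational $u_k\in U$ in time polynomial in $S$ and $k$. It may remember its entire history and read its measurements to any precision it has time for.

**Theorem 2 (Necessity of the margin and the measurement).** *Fix an integer $c\ge1$ and a rational $\tau>0$. Consider the instances of (2) in which:*

- *$E,F,G$ do not depend on $x$, and $E$ is symmetric with eigenvalues in $[1/2,2]$;*
- *$\Xi$ is a box, $f$ is known, $\phi$ is linear, $\eta=1$ and $U=\mathbb R^m$;*
- *condition (5) holds and $\rho\le8m$.*

*Call a controller successful if it keeps $\phi\le0$ and $\|u_k\|\le m^c\rho$ on every such instance.*

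*(a) Unless P = NP, no polynomial-time controller is successful from $\phi(x(0))=0$, even for $m=2$ and constant parameters.*

*(b) Unless NP = RP, no polynomial-time controller that measures only the samples $x(t_k)$ is successful from $\phi(x(0))=-S^c\tau$ against all piecewise constant parameters.*

The proof is in Appendix F. The proof of (a) also shows that finding a point of $\bar{\mathcal U}_S$ within any constant factor of the minimum effort is NP-hard under Turing reductions.

On the same instances, run WSSA with $u^r=0$ and inputs restricted to $[-8m,8m]^m$. Then $L=L_r=0$, and $B,V,R$ are bounded by a fixed polynomial in $S$. For large $c$, WSSA with rate records therefore succeeds from the initial states in (b), with effort factor one.

**Theorem 3 (Sharpness of the margin and the sampling period).** *Fix an integer $m\ge1$ and rationals $\tau>0$, $\varepsilon\in(0,1)$, $L\in[0,1/\tau]$ and $\phi(x(0))$. There is a family of instances of (2), with $m$ inputs and polytopes $U$ and $\Xi$, that satisfy Assumption 1 and $\rho\le R$ with the given $L$ and*

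$$\eta=B=1,\qquad V=3,\qquad L_r=0,\qquad R^2=\min\{4m,\ 24/(L\tau)\},$$

*where $24/0=\infty$. On each instance, some constant input gives $\dot\phi\le-1$ for all parameters. Nevertheless, unless NP $\subseteq$ P/poly, every polynomial-time controller has*

$$\phi(x(t_m))-\phi(x(0))>(1-\varepsilon)\,m\tau$$

*for some instance and some parameter signal that is constant on each period. This holds even if the controller is told all past values of $x$ and $\xi$ and may use any input in $U$.*

The proof is in Appendix G. The theorem has two consequences.

For $L=0$, we have $m\tau=\tau B^2R^2/(4\eta)$, while Theorem 1 works with any margin above $(m+6)\tau$. The ratio tends to one as $m$ grows, so the constant $1/4$ in (16) cannot be lowered.

For $L>0$ and large $m$, we have $\tau=24\eta^3/(B^2R^2L)$, and the lower bound grows with $m$ while all these constants stay fixed. No margin depending only on them can then suffice. Thus the first restriction on $\tau$ in (15) is necessary up to an absolute constant.

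## 5. SAFE ADAPTATION FOR ROBOTIC ARM

Consider a fully actuated rigid arm with any number of joints,

$$M(q,\xi)\,\ddot q+h(q,\dot q,\xi)=u. \tag{17}$$

Both $M$ and $h$ are affine in the inertial parameters (Slotine and Li, 1987). The arm therefore has the form (2), with $x=(q,\dot q)$ and $E=\operatorname{diag}(I,M)$. Problem (8) becomes a constrained fit of the inverse dynamics to a single acceleration measurement.

To verify condition 2), put $a=(\partial\phi/\partial\dot q)^\top$, so that $L_g\phi=a^\top M^{-1}$. The following lemma is the familiar positive definiteness argument of robust robot control.

**Lemma 4 (Feasibility for arms).** *Let $r=0$ and $a_0,c_0>0$. Suppose that whenever $\phi_R>0$, every $\xi\in\Xi(t)$ satisfies*

$$0\prec M(q,\xi)\preceq\bar mI,\qquad\|a\|\ge a_0,\qquad\psi(t,\xi,0)\le c_0 .$$

*If $U$ contains the ball of radius $R=c_0\bar m/a_0$ about the origin, then condition 2) of Theorem 1 holds.*

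The proof is in Appendix H.

Noren et al. verify (5) for a two-link arm with sufficiently small mass uncertainty. Lemma 4 restricts neither the number of links nor the size of the uncertainty, and it applies where (5) fails. For example, take

$$M=\begin{bmatrix}5&\xi\\ \xi&1\end{bmatrix},\qquad \xi\in[-2,2],\qquad a=(1,0)^\top .$$

The two endpoints give the control directions $(1,\pm2)$, whose inner product is $-3$.

Under the remaining conditions of Theorem 1, such an arm is kept safe with at most the exact robust minimum torque at every active step. The computation is polynomial in the number of links and never enumerates the vertices of $\Xi$.

## 6. CONCLUSIONS AND LIMITATIONS

WSSA keeps an uncertain system safe with no more than the robust minimum effort, although computing a minimum-effort robust control is NP-hard. It needs no angle condition, respects input limits and sampling, and tolerates arbitrary parameter variation. Under standard complexity assumptions, the leading constant of its margin is optimal among deterministic polynomial-time controllers.

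Theorem 1 does not give invariance from the boundary $\phi=0$, which RSSA gives with continuous feedback and unlimited computation. Theorem 2(a) explains this loss. Unlike learning-based methods, WSSA still needs a robust safe control to exist. Effort is compared at the states actually visited, not between different trajectories.

The lower bounds use constructed mass matrices, and we do not claim that they hold for serial arms. The sharpness statements let the input dimension grow, so smaller margins may be possible in a fixed dimension. No numerical or hardware study is reported.

## Appendix A. PROOF OF LEMMA 1

Let $\xi^\circ=\xi(\hat t_k)$ and $\hat y=f(x,\hat\xi_k)+g(x,\hat\xi_k)u_k$. The residual in (8) equals $E(x,\xi^\circ)(y_k-\dot x(\hat t_k))$ at $\xi^\circ$, and it equals $E(x,\hat\xi_k)(y_k-\hat y)$ at $\hat\xi_k$. The second has no larger norm than the first, so $\|y_k-\hat y\|\le\chi\varepsilon_2$. Hence $\|\hat y-\dot x(\hat t_k)\|\le(1+\chi)\varepsilon_2$, and

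$$\psi(\hat t_k,\hat\xi_k,u_k)-\eta=\nabla\phi(x)\cdot\hat y+\dot\phi_\alpha(\hat t_k)\ge\dot\phi_R(\hat t_k)-(1+\chi)\|\nabla\phi(x)\|\varepsilon_2 .$$

The first property of a rate record now gives (7). ∎

## Appendix B. PROOF OF LEMMA 2

The three inequality constraints in (10) hold strictly for large $e$, so multipliers exist. Let $\lambda_0$ be the multiplier of $e\ge0$. Stationarity in $e$ gives $\lambda_0+\lambda_1+\lambda_2=\Lambda$. Thus $\ell_k$ is a convex combination of $0$, $\bar\ell_k$ and $\bar a_k$.

The Lagrangian reduces to $\frac12\|u-r_k\|^2+\Lambda\ell_k(u)$. Its minimum over $U$ is $P_k$ and is attained at $u_k$. Strong convexity gives

$$\tfrac12\|u-r_k\|^2+\Lambda\ell_k(u)\ge P_k+\tfrac12\|u-u_k\|^2\qquad(u\in U). \tag{B.1}$$

We claim that $\bar\ell_k$, $\bar a_k$ and $\ell_k$ are all at most $W(t_k,\cdot)$ on $U$. At the first step of a run of consecutive active steps they vanish, and $W\ge0$. At a later step, induction and (6) give

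$$\ell_{k-1}\le W(t_{k-1},\cdot)\le W(t_k,\cdot)+L\tau .$$

Since $\hat\xi_{k-1}\in\Xi(\hat t_{k-1})$, we also have

$$a_{k-1}\le W(\hat t_{k-1},\cdot)\le W(t_k,\cdot)+L\tau .$$

By (9), the claim holds for $\bar\ell_k$ and $\bar a_k$. It then holds for their convex combination with zero, $\ell_k$.

Consequently $(u,0)$ is feasible in (10) for every $u\in\bar{\mathcal U}_S(t_k)$, and

$$0\le\tfrac12\|u_k-r_k\|^2+\Lambda e_k=P_k\le\tfrac12\rho(t_k)^2. \qquad ∎$$

## Appendix C. PROOF OF LEMMA 3

Put $\Delta=\|u_{k+1}-u_k\|$. Lemma 2 gives $\|u_{k+1}-r_{k+1}\|\le R$ and $e_{k+1}\le R^2/(2\Lambda)$. By (9) and (10), both $\ell_k(u_{k+1})$ and $a_k(u_{k+1})$ are at most $e_{k+1}+\sigma$.

Apply (B.1) with $u=u_{k+1}$:

$$P_k+\tfrac12\Delta^2\le\tfrac12\big(\|u_{k+1}-r_{k+1}\|+L_r\tau\big)^2+\Lambda(e_{k+1}+\sigma)\le P_{k+1}+D. \tag{C.1}$$

The gradient of $a_k$ has norm at most $B$, and $B\Delta\le\gamma+B^2\Delta^2/(4\gamma)$. Therefore

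$$a_k(u_k)\le e_{k+1}+\sigma+B\Delta\le\frac{R^2}{2\Lambda}+\sigma+\gamma+\frac{B^2}{2\gamma}\,(P_{k+1}-P_k+D).$$

Substituting into (7) yields

$$\phi_R(t_{k+1})-\phi_R(t_k)\le-\mu\tau+\frac{\tau B^2}{2\gamma}(P_{k+1}-P_k),$$

which is the assertion. ∎

## Appendix D. PROOF OF THEOREM 1

(a) Let $t\in[t_k,t_{k+1}]$. By (6), $\phi_R(t)\le\phi_R(t_k)+\tau V$. This proves (14) if step $k$ is inactive.

If step $k$ is active, let $j$ be the first step of the run of consecutive active steps that contains $k$. Lemmas 2 and 3 give

$$\phi_R(t_k)\le\Phi_k\le\Phi_j-\mu(t_k-t_j)\le\phi_R(t_j)+\frac{\tau B^2R^2}{4\gamma}-\mu(t_k-t_j).$$

If $j=0$, this proves (14). If $j>0$, step $j-1$ is inactive, so $\phi_R(t_j)\le\tau V$ and $\phi_R(t)\le\delta$.

Now suppose $\phi_R(0)\le0$. Then (14) and condition 4) give $\phi(x(t))\le\delta-\phi_\alpha(t)<0$ for all $t$. The decrease requirement in Definition 1 is never triggered, so a trajectory that starts in $\mathcal X_S$ stays there. If $\phi_R(0)>0$ and $t\ge\tau+\phi_R(0)/\mu$, the maximum in (14) vanishes, and again $\phi(x(t))<0$.

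(b) This is line 2 of Algorithm 1 together with Lemma 2.

(c) Problems (8) and (10) are convex quadratic programs. Such programs with rational data can be solved exactly in polynomial time (Kozlov et al., 1980). Given the solution of (10), the multipliers are found from the optimality conditions, which form a linear feasibility problem. Forming $a_k$ requires one matrix inversion.

It remains to check that the stored numbers do not lengthen with $k$. Since $U$ is bounded and $\sigma>L\tau$, we can satisfy (9) with coefficients on a fixed rational grid, rounding the slopes toward zero. All slopes then have norm at most $B$. Complementary slackness gives $\ell_k(u_k)=e_k\in[0,R^2/(2\Lambda)]$, so the constant term of $\ell_k$ is bounded too. Hence $\bar\ell_{k+1}$ has a description of bounded length. ∎

## Appendix E. CONSTRUCTION FOR THE LOWER BOUNDS

The notation introduced here is local to Appendices E–G.

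**Pairs of formulas.** A *decided pair* is a pair $(Q^+,Q^-)$ of Boolean formulas of which exactly one is satisfiable. Its *label* $s\in\{\pm1\}$ is the sign of the satisfiable one.

A procedure that returns the label of every decided pair solves satisfiability, whatever it returns on other pairs (Selman, 1979). Indeed, fix the variables of a formula one at a time, each time letting the procedure choose between the two restrictions. A satisfiable formula stays satisfiable, and the final assignment can be checked. Thus a polynomial-time procedure gives P = NP, and polynomial-size circuits give NP $\subseteq$ P/poly. Whenever we simulate a controller, we stop it at its time bound, so its behavior on other inputs does not matter.

**Linear equations.** Take $d$ decided pairs with labels $s_1,\dots,s_d$. Build a NAND circuit whose inputs are an assignment and $2d$ selector bits, indexed by $j+$ and $j-$. It accepts when exactly one selector is 1 and the assignment satisfies the selected formula.

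A gate $\omega_3=\mathrm{NAND}(\omega_1,\omega_2)$ is expressed by the equation $\omega_1+\omega_2+2\omega_3-\omega_4=2$, with a new bit $\omega_4$. Requiring the output to be 1 then gives a system of linear equations in bits $\omega_1,\dots,\omega_{N-1}$, where $N\ge4$.

Substitute $\omega_i=(1+z_0z_i)/2$ with $z\in\{\pm1\}^N$, and multiply each equation by $2z_0$. The system becomes $Az=0$ for an integer matrix $A$. In every solution, the chosen selector is that of $Q_j^{s_j}$ for some $j$, which we call the *type* of the solution. Every type occurs. A solution of type $j$ can be computed in polynomial time from the pairs and a satisfying assignment of $Q_j^{s_j}$.

**Bilinear functions.** For $\xi=(y,z)\in[-1,1]^{2N}$, put $\Gamma=1+\|A\|_F^2$ and define

$$
\begin{aligned}
\mathrm{Pen}(\xi)&=\Gamma(N-y^\top z)+y^\top A^\top Az,\\
b_j(\xi)&=\tfrac12y_0(z_{j+}-z_{j-}),\\
\pi_j(\xi)&=1+\tfrac12y_0(z_{j+}+z_{j-}).
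\end{aligned}
$$

Always $|b_j|\le1$ and $0\le\pi_j\le2$. At a vertex of the box, $\mathrm{Pen}$ is an integer, and

$$2\,\mathrm{Pen}=\|Ay\|^2+\|Az\|^2+\Gamma\|y-z\|^2-\|A(y-z)\|^2\ge\|Ay\|^2+\|Az\|^2+\|y-z\|^2 .$$

Call a vertex *hidden* if $y=z$ and $Az=0$. At a hidden vertex of type $j$,

$$\mathrm{Pen}=0,\qquad b=s_j\mathbf e_j,\qquad\pi=\mathbf e_j,$$

where $\mathbf e_j$ is the $j$th unit vector. The negative of a hidden vertex is hidden and has the same type. At every other vertex, $\mathrm{Pen}\ge1$.

These functions are affine in $y$ and in $z$ separately. Hence every value of $(\mathrm{Pen},b,\pi)$ on the box is a convex combination of its values at vertices.

**Dynamics.** Let $H=H_0(\theta,u)+y^\top H_1(\theta,u)z$, where $H_0$ and $H_1$ are affine in $u$. On the state $x=(\theta,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^N$, consider

$$\dot\theta=1,\qquad\begin{bmatrix}1+1/N&y^\top/N\\ y/N&I\end{bmatrix}\begin{bmatrix}\dot v\\ \dot w\end{bmatrix}=\begin{bmatrix}H_0\\ -NH_1z\end{bmatrix}. \tag{E.1}$$

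This system has the form (2). Since $\|y\|/N\le1/2$, its matrix $E$ is symmetric with eigenvalues in $[1/2,2]$. Elimination gives

$$\dot v=H/\kappa,\qquad\dot w=-NH_1z-y\dot v/N,\qquad\kappa=1+\frac1N-\frac{\|y\|^2}{N^2}.$$

Here $1\le\kappa\le2$, and $\kappa=1$ at vertices. Replacing $\xi$ by $-\xi$ preserves $\dot v$ and reverses $\dot w$. The whole construction takes polynomial time and does not use the labels.

## Appendix F. PROOF OF THEOREM 2

Let $m=d+1$ and write the input as $u=(u^0,u^1,\dots,u^d)$. Set $\zeta=1/(16d\,m^c)$ and $K=2d/\zeta$. Use (E.1) on the full box, with

$$\phi=\theta+v,\qquad H=-\tilde b(\xi)\cdot u,\qquad\tilde b=(\zeta+K\,\mathrm{Pen},\ b_1,\dots,b_d).$$

The drift is $(1,0,0)$, and $\dot\phi=1-\tilde b\cdot u/\kappa$. All numerators and denominators are polynomially bounded.

We first verify (5). The inner product of two vertex values of $\tilde b$ is at least

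- $\zeta^2$ if both vertices are hidden;
- $\zeta K-1\ge1$ if exactly one is hidden;
- $K^2-d\ge1$ if neither is hidden.

Taking convex combinations gives $\tilde b(\xi)\cdot\tilde b(\xi')\ge\zeta^2$ on the whole box. Since $L_g\phi=-\tilde b/\kappa$ is bounded and $\kappa\le2$, condition (5) follows.

The input $u=4(1,s_1,\dots,s_d)$ gives $\tilde b\cdot u\ge4$ at every vertex, and hence everywhere. It therefore gives $\dot\phi\le-1$, so $\rho\le4\sqrt{d+1}\le8d$. Thus the instance belongs to the stated class, and a successful controller satisfies

$$|\zeta u_k^0|\le\zeta m^c\rho\le\tfrac12. \tag{F.1}$$

(a) Take $d=1$ and $x(0)=0$, and hold $\xi$ at a hidden vertex. The first input $u_0$ depends only on the instance and $x(0)$. Throughout the first period,

$$\dot\phi=1-\zeta u_0^0-s_1u_0^1 .$$

Safety and (F.1) force $s_1u_0^1\ge1/2$. The sign of $u_0^1$ is therefore the label of the pair, and P = NP.

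(b) We use the theorem of Valiant and Vazirani (1986): if a polynomial-time algorithm accepts every formula with exactly one satisfying assignment and rejects every unsatisfiable formula, then NP = RP.

Given a formula $Q$ in $d$ variables with values $\pm1$, let $Q_j^\pm$ be $Q$ together with the requirement that variable $j$ equal $\pm1$. If $Q$ has a unique satisfying assignment $s$, these are decided pairs with labels $s_j$.

Build the instance above, and simulate the controller for $k=0,\dots,2S^c$ on the samples

$$x(0)=(-S^c\tau,0,0),\qquad x(t_{k+1})=x(t_k)+\tau\,(1,\,-\zeta u_k^0,\,0). \tag{F.2}$$

At each step, test whether the sign vector of $(u_k^1,\dots,u_k^d)$ or its negative satisfies $Q$, treating zeros as positive. Accept if a test succeeds. This takes polynomial time and never accepts an unsatisfiable formula.

Now let $Q$ have the unique satisfying assignment $s$, and suppose that both tests fail at step $k$. Then the numbers $s_ju_k^j$ are neither all positive nor all negative. So there are indices $i,j$ and $\lambda\in[0,1]$ with

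$$\lambda s_iu_k^i+(1-\lambda)s_ju_k^j=0 .$$

Choose hidden vertices $\xi^i$ and $\xi^j$ of these types. During period $k$, apply each of $\xi^i$ and $-\xi^i$ for time $\lambda\tau/2$, and each of $\xi^j$ and $-\xi^j$ for time $(1-\lambda)\tau/2$. The changes in $w$ cancel, and $v$ changes by $-\tau\zeta u_k^0$.

By induction, (F.2) is the sample sequence of a true closed-loop run for as long as the tests fail. By (F.1), $\phi$ gains at least $\tau/2$ in each such period. If every test failed, $\phi$ would be positive after $2S^c+1$ periods, which contradicts success. The algorithm therefore accepts $Q$, and NP = RP. ∎

## Appendix G. PROOF OF THEOREM 3

**The instances.** Take $d=m$, $U=[-2,2]^m$ and

$$\Xi=\Big\{(y,z)\in[-1,1]^{2N}:\ \sum_j|z_{j+}-z_{j-}|\le2\Big\}.$$

This polytope contains every hidden vertex, and $\|b\|\le1$ on it. Since $m$ is fixed, its description has polynomial size. Use (E.1) with $\theta(0)=0$, $w(0)=0$, $v(0)$ equal to the prescribed value of $\phi(x(0))$, and

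$$
\begin{aligned}
\phi&=v-\theta,\\
H&=\sum_{j=1}^m\big(\pi_jh_j(\theta)-b_ju^j\big)-6m\,\mathrm{Pen},\\
h_j(\theta)&=\max\{0,\ 2-L\operatorname{dist}(\theta,[t_{j-1},t_j])\}.
\end{aligned}
$$

With $\eta=1$, we have $\psi=H/\kappa$ and $\|L_g\phi\|\le1$.

Let $u\in U$. At a hidden vertex of type $j$, $H=h_j-s_ju^j$. At any other vertex of the box, $H\le6m-6m=0$. Since $\kappa\ge1$, with equality at vertices, the convex combination property gives

$$W(t,u)=\max\Big\{0,\ \max_j\big(h_j(t)-s_ju^j\big)\Big\}.$$

Thus $W$ is $L$-Lipschitz in $t$, and $\dot\phi\le W-1\le3$. The constant input $2(s_1,\dots,s_m)$ always has $W=0$.

Moreover, $\rho(t)^2=\sum_jh_j(t)^2\le4m$. If $L>0$, at most $4/(L\tau)+2\le6/(L\tau)$ of the numbers $h_j(t)$ are nonzero, so $\rho(t)^2\le24/(L\tau)$. This verifies all the stated constants.

**The reduction.** The argument combines the counterexample games of Krajíček et al. (1990) with the minimax technique used for hard-core distributions (Impagliazzo, 1995).

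Suppose that a polynomial-time controller always keeps the increase of $\phi$ at time $t_m$ at most $(1-\varepsilon)m\tau$. Let $\mathcal P_l$ be the set of decided pairs with encodings of at most $l$ bits. For each pair, fix one satisfying assignment of its satisfiable formula.

Given $m$ pairs from $\mathcal P_l$, apply on $[t_{j-1},t_j)$ the hidden vertex of type $j$ obtained from the $j$th assignment. On that period, $\dot\phi=1-s_ju_{j-1}^j$. Hence

$$\sum_{j=1}^ms_ju_{j-1}^j\ge\varepsilon m. \tag{G.1}$$

The number $u_{j-1}^j\in[-2,2]$ can be computed in polynomial time from the $m$ pairs and the assignments of the first $j-1$ pairs alone. These data determine all earlier parameter values. The trajectory up to $t_{j-1}$ is piecewise quadratic with rational coefficients, and it can be computed along with the controller's outputs.

Fix any probability distribution on $\mathcal P_l$, and draw the $m$ pairs independently from it. By (G.1), some $j$ has $\mathbb E[s_ju_{j-1}^j]\ge\varepsilon$. The other $m-1$ pairs can be fixed so that this inequality persists. Hard-wire them and their assignments. The result is a circuit $C:\mathcal P_l\to[-2,2]$ with $\mathbb E[s\,C]\ge\varepsilon$, where $s$ is the label of its input. The size of $C$ is bounded by a polynomial in $l$ that does not depend on the distribution.

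There are finitely many pairs, and finitely many circuits of that size with values in $[-2,2]$. The minimax theorem therefore gives a distribution over these circuits under which $\mathbb E[s\,C]\ge\varepsilon$ for every individual pair.

Draw $T=\lceil8(l+2)/\varepsilon^2\rceil$ circuits independently from it. By Hoeffding's inequality, their sum fails to have the sign $s$ on a given pair with probability at most

$$\exp(-T\varepsilon^2/8)\le\exp(-l-2).$$

There are fewer than $2^{l+1}$ pairs, so some choice of circuits is correct on all of them. Labels are thus computed by circuits of polynomial size, and NP $\subseteq$ P/poly by Appendix E. ∎

## Appendix H. PROOF OF LEMMA 4

Take $u=-c_0\bar m\,a/\|a\|^2$. Its norm is at most $R$, so $u\in U$. For every $\xi\in\Xi(t)$, we have $a^\top M^{-1}a\ge\|a\|^2/\bar m$. Therefore

$$\psi(t,\xi,u)\le c_0-c_0\bar m\,\frac{a^\top M^{-1}a}{\|a\|^2}\le0 .$$

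Thus $u\in\bar{\mathcal U}_S(t)$ and $\rho(t)\le R$. ∎
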